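# Sliced Mutual Information Generalization Bounds Can Be Dimension-Free for Exact Strongly Convex Minimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on a random $d$-dimensional subspace of the parameters, or *slice*, gives generalization bounds in terms of the mutual information (MI) between the trained coefficients and one of the $n$ samples. For a sample mean with finite variance and finite differential entropy, this MI is at least $d/(2n)$, so the bound grows at least like $\sqrt{d/n}$. We show that exact convex minimization does not force this growth. For every $n\ge3$, ambient dimension and atomless Euclidean data distribution, we construct a loss that is smooth and strongly convex in the parameters and whose minimizer has a density on every slice. Its bound lies between $1/(4\sqrt n)$ and $7/\sqrt n$ for all $d$ at once. Without slicing, MI at most $50/n$ is possible with a Hessian arbitrarily close to the identity.

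Both examples follow from a simulation theorem. Suppose each sample contains an independent uniform seed. Then an exact strongly convex minimizer can reproduce any permutation-invariant randomized algorithm with finitely many input and coin values and outputs on a grid, up to rounding and at most 11 coordinates on average. The extra MI is at most $50/n$. Our losses are artificial and depend on $n$: their optimality conditions carry out a secure three-party computation among the samples.

## 1. Introduction

A model that reveals little about each training point cannot overfit on average. Information-theoretic generalization bounds make this principle quantitative (Xu & Raginsky, 2017; Bu et al., 2019). Nadjahi et al. (2023) apply it to models trained on a random subspace. Their bound grows with the dimension of the subspace in their examples, which motivates keeping that dimension small. We ask whether the growth is unavoidable when the model is the exact minimizer of a convex objective.

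We use the following setting. The samples $Z_1,\dots,Z_n$ are i.i.d. from $\mu$, and $\ell(w,z)$ is a training loss with $w\in\mathbb R^D$. The slice $\Theta$ is drawn uniformly among $D\times d$ matrices with orthonormal columns, independently of the data. We write

$$W^{(D)}=\arg\min_{w\in\mathbb R^D}\frac1n\sum_{i=1}^n\ell(w,Z_i),\qquad W'_\Theta=\arg\min_{w'\in\mathbb R^d}\frac1n\sum_{i=1}^n\ell(\Theta w',Z_i).$$

The generalization error is the expected difference between the population and empirical risks of $\Theta W'_\Theta$. It is measured with an evaluation loss, such as the classification error, which may differ from $\ell$. Information is in nats, and $\mathsf I(W'_\Theta;Z_i)$ is computed with $\Theta$ fixed.

**Theorem 1.1** (Nadjahi et al., 2023, Theorem 2.1)**.** *For an evaluation loss with values in $[0,1]$, the absolute generalization error is at most*

$$\mathsf{IS}_d\triangleq\frac1n\sum_{i=1}^n\mathbb E_\Theta\sqrt{\frac{\mathsf I(W'_\Theta;Z_i)}2}.$$

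**The barrier for sample means.** Let $\phi_1,\phi_2,\dots$ be i.i.d. square-integrable random vectors in $\mathbb R^d$. The differential entropy $\mathsf h(n^{-1/2}\sum_{i\le n}\phi_i)$ is nondecreasing in $n$ (Artstein et al., 2004; see Madiman & Ghassemi, 2019, for vectors). Hence, if $W'_\Theta$ is the mean of $\phi_i=\phi(Z_i)$ and has finite entropy,

$$\mathsf I(W'_\Theta;Z_i)=\mathsf h\Big(\sum_{i\le n}\phi_i\Big)-\mathsf h\Big(\sum_{i<n}\phi_i\Big)\ge\frac d2\log\frac n{n-1}.\tag{1}$$

Gaussian mean estimation, the leading example of Nadjahi et al., attains equality. For all such means, $\mathsf{IS}_d\ge\frac12\sqrt{d/n}$. A strongly convex minimizer is also determined by an average, since its sample gradients sum to zero. One might therefore expect a version of (1) for every such minimizer that has a density.

**Known ways to reduce information.** External noise lowers MI (Pensia et al., 2018). Sefidgaran et al. (2025) obtain improved conditional MI bounds by passing to a randomly projected and quantized surrogate of the model. Harutyunyan et al. (2022) construct an algorithm whose output is independent of each single sample, but it is not a strongly convex minimizer. In the other direction, Livni (2023) shows that accurate learning of certain convex problems requires dimension-dependent information, whatever the algorithm. These results leave open the cost of exact convex minimization itself. Letting each sample contribute its own noise to a mean does not help: the noise is then part of $Z_i$, and (1) still applies.

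**Secure computation.** Our construction borrows several ideas from cryptography. Three parties can compute any function privately against one of them (Ben-Or et al., 1988), and parties can jointly generate noise that none of them knows (Dwork et al., 2006). We use a dealer (Beaver, 1997) and a randomly shifted truth table (Ishai et al., 2013). Communication through public sums appears in Chaum (1988), and computation through sums in Halevi et al. (2023). We need two further properties. The sums must be real-valued, and the transcript must hide from an observer holding $Z_i$ almost all evidence that $Z_i$ took part. Programming a training procedure through its objective is in the spirit of Abbe et al. (2021).

**Our contributions.** We show that for $n\ge3$ the dimension dependence in (1) can disappear entirely for exact strongly convex minimizers with a density. A single loss achieves $\mathsf{IS}_d\asymp n^{-1/2}$ for every $d$. More generally, when the samples contain uniform seeds, such minimizers can simulate finite permutation-invariant randomized algorithms at an extra cost of $O(1/n)$ nats. Among outputs computed by sequential sums, which include our unconstrained minimizers, the order $1/n$ and the condition $n\ge3$ are both necessary. Finally, we apply the simulation to Gaussian mean estimation with an unknown bounded mean and no added seeds.

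## 2. Dimension-Free Sliced Generalization Bounds

Call a nonnegative loss *regular* if it is measurable in $z$, infinitely differentiable in $w$, and satisfies $\alpha\mathbf I_D\preceq\nabla_w^2\ell\preceq\alpha'\mathbf I_D$ everywhere, for some constants $0<\alpha\le\alpha'$. Its minimizers are unique, deterministic functions of the data and the slice. We also ask that they have a density. This excludes the trivial ways to reduce information, such as making the minimizer constant, discrete or lower-dimensional.

**Theorem 2.1.** *Let $n\ge3$, $D\ge1$, and let $\mu$ be an atomless distribution on a Euclidean space.*

*(a) There is a regular loss such that, for every $1\le d\le D$, the minimizer $W'_\Theta$ has a density on $\mathbb R^d$ for every $\Theta$, and*

$$\frac1{4\sqrt n}\le\mathsf{IS}_d\le\frac7{\sqrt n}.$$

*(b) For every $\varepsilon\in(0,1)$, there is a regular loss with $(1-\varepsilon)\mathbf I_D\preceq\nabla_w^2\ell\preceq(1+\varepsilon)\mathbf I_D$ such that $W^{(D)}$ has bounded support, has a bounded density, and satisfies*

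$$\mathsf I(W^{(D)};Z_i)\le\frac{50}n.$$

The loss in (a) depends on neither $d$ nor $\Theta$, and it improves on the barrier for means by a factor of order $\sqrt d$. Its condition number may be very large.

Part (b) shows that (1) is unstable. If the Hessian is exactly $\mathbf I_D$, the minimizer is a sample mean, and a bounded density with bounded support forces $\mathsf I(W^{(D)};Z_i)\ge D/(2n)$. Any positive tolerance on the Hessian allows $50/n$, however large $D$ is.

### 2.1. Simulating randomized algorithms

Theorem 2.1 is the case of a constant algorithm in the following result. We consider *seeded* samples $Z_i=(X_i,U_i)$, where $U_i$ is uniform on $[0,1]$ and independent of $X_i$. The seed is part of the sample, so information about it is counted in full.

**Theorem 2.2.** *Let $n\ge3$, $D\ge1$, $\Delta>0$ and $\varepsilon\in(0,1)$. Let $\mathrm X$ and $\Omega$ be finite sets, and let $\mathcal A:\mathrm X^n\times\Omega\to\Delta\mathbb Z^D$ be invariant under permutations of its first $n$ arguments. There are a regular loss and a positive diagonal matrix $\Lambda$, with*

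$$(1-\varepsilon)\Lambda\preceq\nabla_w^2\ell\preceq(1+\varepsilon)\Lambda,\tag{2}$$

*such that the following hold for i.i.d. seeded samples, whatever the law of $X_i$.*

*(i) There are independent random variables $\omega$ and $\tau$, both functions of the seeds, with $\omega$ uniform on $\Omega$ and $\mathbb E\tau\le11$. Writing $\widehat W=\mathcal A(X_{1:n},\omega)$, almost surely*

$$\Delta\big\lfloor W_j^{(D)}/\Delta\big\rfloor=\begin{cases}0,&j\le\tau,\\ \widehat W_j,&j>\tau.\end{cases}$$

*(ii) $W^{(D)}$ has bounded support and a bounded density, and*

$$\mathsf I(W^{(D)};Z_i)\le\mathsf I(\widehat W;X_i)+\frac{50}n.$$

*(iii) For every $1\le d\le D$, the minimizer $W'_\Theta$ has a density for every $\Theta$, and*

$$\mathbb E_\Theta\,\mathsf I(W'_\Theta;Z_i)\le\mathsf I(\widehat W;X_i)+\frac{75}n.$$

*Moreover, $\mathsf I(W'_\Theta;Z_i)\ge1/(4n)$ with probability at least $0.9$ over $\Theta$.*

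To prove this, we arrange that each coordinate of $W^{(D)}$ is a sum over the samples, with summands that depend on the earlier coordinates. The minimizer is then the public transcript of a protocol. A suitably masked sum costs $O(1/n)$ nats regardless of how many digits it carries.

The samples use a few coordinates to elect three leaders, and two more to exchange long encrypted messages. Two leaders then hold additive shares of $\widehat W$ and of a random dither that no single sample knows. This dither lets all remaining coordinates be continuously distributed at a total cost of $1/n$. The proofs are in Appendix A.

### 2.2. Lower bounds for sequential sums

Call $W\in\mathbb R^D$ a *sequential sum* if $W_j=\sum_iq_j(W_1,\dots,W_{j-1},Z_i)$ for bounded measurable functions $q_j$. The unconstrained minimizers constructed above have this form.

**Proposition 2.3.** *Let $n\ge2$, and let $W$ be a sequential sum of i.i.d. samples with finite differential entropy. Then $\mathsf I(W;Z_i)\ge1/(2n)$. If $n=2$, then $\mathsf I(W;Z_i)\ge\frac D2\log2$.*

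In this class, (1) thus remains valid for two samples. From three samples on, the least possible information has order $1/n$, uniformly in the dimension.

## 3. Application to Gaussian Mean Estimation

We return to the example of Nadjahi et al., now with $Z_i\sim\mathcal N(\theta,\mathbf I_D)$ and $\theta$ unknown. The squared loss gives $W'_\Theta=\Theta^\top\bar Z$. Its mean squared error is $(1-d/D)\|\theta\|^2+d/n$, and its MI is $\frac d2\log\frac n{n-1}$. Changing only the loss lets us trade accuracy for information.

**Corollary 3.1.** *Let $n\ge3$, $1\le d\le D$, $r>0$ and $\kappa\ge1$. There is a regular loss $\ell'$ on $\mathbb R^d\times\mathbb R^d$ with the following property. For every $\|\theta\|\le r$ and every $\Theta$, the minimizer $W'_\Theta$ of $\sum_i\ell'(w',\Theta^\top Z_i)$ has a density and satisfies*

$$\mathsf I(W'_\Theta;Z_i)\le\frac{50+d/\kappa}n.$$

*Averaging over the data and the slice,*

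$$\mathbb E\|\Theta W'_\Theta-\theta\|^2\le\Big(1-\frac{d-11}D\Big)\|\theta\|^2+\frac{(\kappa+2)d}n.$$

Taking $\kappa=d$ gives $\mathsf{IS}_d\le6/\sqrt n$. The price is an estimation error of order $d^2/n$ and the approximation error of a slice with eleven fewer dimensions. The loss reads its seeds from the low-order digits of the data (Appendix B).

## 4. Conclusion

For $n\ge3$, exact minimization, smoothness, strong convexity and a continuously distributed output together do not force the sliced individual-sample bound to grow with $d$. The rate $\sqrt{d/n}$, which is the best possible for means, can be lowered to $1/\sqrt n$.

Our losses are not proposals for training. They depend on $n$, have very long descriptions, and need not be continuous in the data. It remains open which natural conditions on the loss restore (1), and whether a single well-conditioned loss can achieve Theorem 2.1(a). We also make no claim about information in pairs of samples, since two leaders together can recover the dither.

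## A. Postponed Proofs for Section 2

We write $[k]=\{0,\dots,k-1\}$, $\mathsf H$ for Shannon entropy, and $\|\cdot\|$ for the Euclidean or operator norm. By symmetry it suffices to treat $Z_1$.

### A.1. The cost of continuous jitter

We use two standard facts. For independent $Z_i$ and any $G$,

$$\sum_{i\le k}\mathsf I(G;Z_i)\le\mathsf I(G;Z_{1:k}).\tag{3}$$

For independent bounded real variables with densities, the entropy power inequality states that $e^{2\mathsf h(V+V')}\ge e^{2\mathsf h(V)}+e^{2\mathsf h(V')}$.

Each sample will carry a *jitter* $\xi_i$, uniform on $[0,1]^D$. Set $J=\sum_i\xi_i$.

**Lemma A.1.** *Let $n\ge3$, $1\le d\le D$, and let $M$ be a $d\times(D-d)$ matrix with $\|M\|\le1$. Then $\mathsf I(J_{\le d}+MJ_{>d};\xi_1)\le2.2\,d/n$.*

*Proof.* Write $V=J_{\le d}+MJ_{>d}=\sum_iv_i$, where $v_i$ is the contribution of $\xi_i$. Let $k=\lceil n/2\rceil$. By (3),

$$k\,\mathsf I(V;\xi_1)\le\mathsf h(V)-\mathsf h\Big(\sum_{i>k}v_i\Big).$$

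Each coordinate of $V$ has variance at most $n/6$, so $\mathsf h(V)\le\frac d2\log(\pi en/3)$. Conditioning on the jitter coordinates beyond $d$ and applying the entropy power inequality gives

$$\mathsf h\Big(\sum_{i>k}v_i\Big)\ge\frac d2\log(n-k)\ge\frac d2\log\frac n3.$$

Hence $\mathsf I(V;\xi_1)\le\frac dn\log(\pi e)\le2.2\,d/n$. ∎

### A.2. From protocols to strongly convex losses

A *scheme* takes labels $t_1,\dots,t_n$ in a finite set $\mathrm T$ and produces numbers

$$c_j=\sum_iq_{h,j}(t_i),\qquad h=(c_1,\dots,c_{\min(j-1,\tau)}),\qquad j=1,\dots,D.$$

Here $\tau\in\{1,\dots,D\}$ is a stopping time: whether $\tau=j$ is determined by $c_1,\dots,c_j$. In the *control phase* $j\le\tau$, the values $c_j$ must lie in a fixed finite set $\mathcal C\subset(0,\frac12]$. The indices $j>\tau$ form the *output phase*.

Let $\mathcal H_j$ be the finite set of histories $h$ that can occur at index $j$. No element of $\mathcal H_j$ is a proper prefix of another, because a history shorter than $j-1$ has already stopped.

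**Lemma A.2.** *Fix the control phase of a scheme and $\varepsilon,\eta\in(0,1)$. There is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and every output phase, there are a positive diagonal $\Lambda$ and a regular loss*

$$\ell(w,(t,\xi))=\ell_0(w,t)-n\delta\langle\Lambda\xi,w\rangle\tag{4}$$

*satisfying (2) and the following.*

*(a) The unconstrained minimizer is $Y=c+\delta J$.*

*(b) For each $d<D$, there is a set of* good *slices of probability at least $1-\eta$. For a good slice, let $P$ be the projection onto its range that is orthogonal for the inner product defined by $\Lambda$. Then*

$$\Theta W'_\Theta=Py,\qquad y=\begin{cases}c+\delta J,&\tau\le d,\\ (c_1,\dots,c_{d+1},0,\dots,0)+\delta J,&\tau>d.\end{cases}$$

*Moreover, $W'_\Theta$ determines $c_1$, and $PJ$ is a function of $J_{\le d}+MJ_{>d}$ for a matrix $M=M(\Theta)$ with $\|M\|\le1$.*

*Proof.* **Good slices.** The range of $\Theta$ has the law of the range of a standard Gaussian matrix $G$. Almost surely it is the graph $\{(u,\Psi u):u\in\mathbb R^d\}$, where $\Psi=G_{>d}G_{\le d}^{-1}$. Every $h\in\mathcal C^d$ is nonzero, so $(\Psi h)_1$ is a nondegenerate Gaussian given $G_{\le d}$.

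We can therefore choose $K\ge1$ and $\rho\in(0,1)$ such that distinct points of $\mathcal C$ are more than $3\rho$ apart and, for each $d<D$, with probability at least $1-\eta$,

$$\|\Psi\|\le K,\qquad\operatorname{dist}\big((\Psi h)_1,\mathcal C\big)>3\rho\quad\text{for all }h\in\mathcal C^d.\tag{5}$$

Call these slices good, and set $\delta_0=\rho/(4(1+K)n\sqrt D)$. Now fix $\delta$ and the output phase. Let $y_*$ bound $\|c\|+\delta n\sqrt D$ over all labels.

**The loss.** Let $\beta$ be smooth, equal to one on $[-\rho,\rho]$ and zero outside $[-2\rho,2\rho]$. Define

$$\beta_h(w)=\prod_{l\le|h|}\beta(w_l-h_l),\qquad q_j(w,t)=\sum_{h\in\mathcal H_j}\beta_h(w)\,q_{h,j}(t).$$

The function $q_j$ depends on $w$ only through $w_1,\dots,w_{j-1}$. It and its derivatives are bounded.

Fix a smooth compactly supported $\chi_1$ with $\chi_1(x)=x$ on $[-1,1]$, and put $\chi(x)=B\chi_1(x/B)$. Choose $B>(1+K)(y_*+1)$ so large that $n\|\chi''\|_\infty\|q_j\|_\infty\le\varepsilon/2$ for all $j$. For $\lambda\in(0,1)$, let $\Lambda=\operatorname{diag}(\lambda^2,\dots,\lambda^{2D})$ and

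$$\ell(w,(t,\xi))=\sum_{j=1}^D\lambda^{2j}\Big[\tfrac12w_j^2-n\chi(w_j)q_j(w,t)-n\delta\xi_jw_j\Big].$$

This is bounded below, and we add a constant to make it nonnegative. The parameter $\lambda$ is chosen last.

**The Hessian.** The Hessian of $n\chi(w_j)q_j(w,t)$ is uniformly bounded and supported on entries $(l,l')$ with $l,l'\le j$. In $\Lambda^{-1/2}\nabla^2\ell\,\Lambda^{-1/2}$, such an entry is multiplied by $\lambda^{2j-l-l'}$. This factor is at most $\lambda$ unless $l=l'=j$. The exceptional entries form a diagonal matrix of norm at most $\varepsilon/2$. Thus

$$\|\Lambda^{-1/2}\nabla^2\ell\,\Lambda^{-1/2}-\mathbf I_D\|\le\varepsilon/2+O(\lambda)$$

uniformly, which gives (2) for small $\lambda$.

**The unconstrained minimizer.** We have $\|Y-c\|\le\rho/4$. Near $Y$, the true history in $\mathcal H_j$ has $\beta_h=1$. Any other history in $\mathcal H_j$ differs from it by more than $3\rho$ at some common position, and so has $\beta_h=0$. Also $\chi(w_j)=w_j$ near $Y$. There the empirical risk equals $\frac12\|w-Y\|_\Lambda^2$ up to a constant, where $\|v\|_\Lambda^2=v^\top\Lambda v$. Strong convexity gives (a).

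**The sliced minimizer.** Fix a good slice and set $p=Py$. Comparing $p$ with the point $(y_{\le d},\Psi y_{\le d})$ of the slice gives

$$\lambda^{2d}\|p_{\le d}-y_{\le d}\|^2\le\|p-y\|_\Lambda^2\le\lambda^{2d+2}(1+K)^2y_*^2.$$

For small $\lambda$, uniformly over the data, $d$ and good slices, it follows that

$$\|p_{\le d}-c_{\le d}\|\le\frac\rho{2(1+K)},\qquad\|p_{>d}-\Psi c_{\le d}\|\le\frac\rho2,\qquad\|p\|<B.\tag{6}$$

If $\tau\le d$, or if $j\le d+1$, the true history at index $j$ has length at most $d$. As before, it is the only active history near $p$, so $\sum_iq_j(w,t_i)=c_j$ there.

Suppose instead that $\tau>d$ and $j\ge d+2$. A history in $\mathcal H_j$ of length at most $d$ is not a prefix of the true one, so it is inactive near $p$. By (5) and (6), $p_{d+1}$ is more than $2\rho$ from $\mathcal C$, so every longer history is inactive too. Hence $q_j=0$ near $p$.

In all cases the empirical risk equals $\frac12\|w-y\|_\Lambda^2$ near $p$, up to a constant. Thus $p$ is its minimizer on the slice. By (6), $c_1$ is the point of $\mathcal C$ nearest to $p_1$.

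Finally, the normal equations show that $PJ$ is determined by

$$\Lambda_{\le d}J_{\le d}+\Psi^\top\Lambda_{>d}J_{>d}=\Lambda_{\le d}(J_{\le d}+MJ_{>d}),\qquad M=\Lambda_{\le d}^{-1}\Psi^\top\Lambda_{>d}.$$

Here $\|M\|\le\lambda^2K\le1$ for small $\lambda$. ∎

### A.3. The protocol

By rescaling $w$, assume $\Delta=1$. Identify $\mathrm X$ with $[|\mathrm X|]$. The integer

$$\sigma=\sum_i(n+1)^{X_i}<\bar\sigma\triangleq(n+1)^{|\mathrm X|}$$

encodes the multiset of inputs. We can therefore write $\mathcal A(X_{1:n},\omega)=f(\sigma,\omega)$, with $f=0$ at integers that encode no input.

**Parameters.** Let $Q=Dn^2$. Give $\Gamma=\Omega\times[Q]^D$ the structure of a cyclic group through any bijection. Define

$$v(\sigma,(\omega,o))=(f(\sigma,\omega),o)\in\mathbb Z^{2D}.$$

Let the integer $\bar v\ge Q$ bound the absolute values of its entries, and set

$$L=4D\bar v,\qquad b=2(L+2\bar v)^{2D}.$$

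Then $n\le b\le2eL^{2D}$. Fix a bijection $\operatorname{enc}$ from $\{-\bar v,\dots,L-1+\bar v\}^{2D}$ to the even numbers in $[b]$. Finally, put $\bar a=n\bar\sigma$ and $g=\bar a|\Gamma|$, and fix a bijection $\iota\mapsto(a(\iota),\gamma(\iota))$ from $[g]$ to $[\bar a]\times\Gamma$.

**Seeds.** From $U_i$, generate the following independent uniform variables:

- a jitter $\xi_i\in[0,1]^D$;
- an infinite sequence of election coins in $[n(n-1)(n-2)]$;
- an index $\iota_i\in[g]$, with $a_i=a(\iota_i)$ and $\gamma_i=\gamma(\iota_i)$;
- a mask $R_i\in[L]^{2D}$, digits $s_{i,0},\dots,s_{i,g}\in[b]$, and a key $k_i\in[gb^{g+1}]$.

Everything below depends on $U_i$ only through this list, so we identify the two. The label $t_i$ consists of $X_i$, the first $D$ election coins, the index, the mask, the digits and the key.

**Election.** When $l\in\{0,1,2\}$ leaders have been elected, each other sample uses a fresh coin to volunteer with probability $1/(n-l)$. The number of volunteers is published. If it is one, the volunteer becomes the next leader. Each sample can deduce its own status from its coins and the published counts.

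Call the three leaders $\mathtt A,\mathtt B,\mathtt C$. Let $T$ be the number of rounds and $N$ the sequence of counts. Each round succeeds with probability at least $1/e$, so $\mathbb ET\le3e$.

**Two messages.** The next round publishes

$$m_1=\sigma+a_{\mathtt B}+a_{\mathtt C}\in[3\bar a].$$

Leaders $\mathtt B$ and $\mathtt C$ then form, respectively,

$$\mathrm{Tab}=\sum_{\iota\in[g]}b^\iota\operatorname{enc}\Big(R_{\mathtt B}+v\big(m_1-a_{\mathtt B}-a(\iota),\ \gamma_{\mathtt B}+\gamma(\iota)\big)\Big),\qquad\mathrm{Pad}=\sum_{\iota\in[g+1]\setminus\{\iota_{\mathtt C}\}}b^\iota s_{\mathtt C,\iota}.$$

Note that $\mathrm{Tab}<b^g$ and $\mathrm{Pad}<b^{g+1}$. The following round publishes

$$m_2=k_{\mathtt A}+g\,\mathrm{Tab}+(g\,\mathrm{Pad}+\iota_{\mathtt C})\in[3gb^{g+1}].$$

Both messages are sums of terms that individual samples can compute from their labels and the public history.

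**Decoding.** Define $(\omega,o)=\gamma_{\mathtt B}+\gamma_{\mathtt C}$ and $\widehat W=f(\sigma,\omega)$. Dividing $m_2-k_{\mathtt A}$ by $g$, leader $\mathtt A$ obtains the remainder $\iota_{\mathtt C}$ and the quotient $\mathrm{Tab}+\mathrm{Pad}$.

At position $\iota_{\mathtt C}$ in base $b$, the pad has digit zero and the table has an even digit, at most $b-2$. The incoming carry is zero or one. Rounding that digit of the sum down to an even number therefore recovers the table entry. So $\mathtt A$ learns

$$R'=R_{\mathtt B}+(\widehat W,o).$$

**The scheme.** Set $\tau=\min(T+2,D)$, so that $\mathbb E\tau\le3e+2<10.2$. The control phase consists of the first $\tau$ rounds above. Rounds beyond $D$ are used only to define variables for the analysis.

Let $\bar\nu$ be an integer exceeding every integer that can be published. We represent a published integer $\nu$ by $c_j=(1+\nu)/(2\bar\nu)$, splitting the constant equally among the samples. Thus $\mathcal C=\{1,\dots,\bar\nu\}/(2\bar\nu)$.

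For $j>\tau$, leader $\mathtt A$ contributes $R'_j+\delta R'_{D+j}$, leader $\mathtt B$ contributes $-R_{\mathtt B,j}-\delta R_{\mathtt B,D+j}$, and the other samples contribute zero. We set $q_{h,j}(t)=0$ whenever $h$ and $t$ cannot occur together. This defines a scheme whose label set and control phase do not depend on $\delta$, and

$$Y_j=\begin{cases}c_j+\delta J_j,&j\le\tau,\\ \widehat W_j+\delta(o_j+J_j),&j>\tau.\end{cases}\tag{7}$$

We require $\delta(Q+n)<1/(2\bar\nu)$. Then $Y$ determines $\tau$ and $c_1,\dots,c_\tau$. Also, $\lfloor Y_j\rfloor=0$ for $j\le\tau$, and $\lfloor Y_j\rfloor=\widehat W_j$ for $j>\tau$.

### A.4. Information in the transcript

Let $\mathcal E$ collect the election coins of all samples. Write $\mathcal S=(X_{1:n},\omega,o)$ and $m=(m_1,m_2)$.

**Lemma A.3.** $\mathsf I(m;Z_1,\mathcal E,\mathcal S,\xi_{1:n})\le14/n$.

*Proof.* The jitters are independent of the other variables. The law of $m$ does not depend on which samples are leaders, so $m$ is independent of $\mathcal E$. The quantity to bound is therefore $\mathsf I(m;t_1,\mathcal S\mid\mathcal E)$. Fix $\mathcal E$.

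*Sample 1 is not a leader.* Its remaining seed variables are unused, so the information equals $\mathsf I(m;\mathcal S)$. The pair $m$ is a function of

$$(\iota_{\mathtt C},s_{\mathtt C}),\qquad\sigma+a_{\mathtt B},\qquad k_{\mathtt A}+g\,\mathrm{Tab}.$$

We apply the chain rule in this order. The first item is independent of $\mathcal S$, since $\gamma_{\mathtt B}$ is uniform. The second takes at most $\bar a+\bar\sigma$ values and has entropy $\log\bar a$ given the first item and $\mathcal S$. The third takes at most $gb^{g+1}+gb^g$ values and has entropy $\log(gb^{g+1})$ given all inputs and seed variables except $k_{\mathtt A}$. Hence

$$\mathsf I(m;\mathcal S)\le\log(1+\bar\sigma/\bar a)+\log(1+1/b)\le2/n.$$

*Sample 1 is a leader.* We have $\mathsf H(m)\le\log(9\bar agb^{g+1})$, and we bound $\mathsf H(m\mid t_1,\mathcal S)$ from below.

If sample 1 is $\mathtt B$, condition on all inputs and seed variables except $(a_{\mathtt C},k_{\mathtt A})$. This fixes $t_1$ and $\mathcal S$. The remaining pair is uniform and can be recovered from $m$: first $a_{\mathtt C}$ from $m_1$, then $k_{\mathtt A}$ from $m_2$. The conditional entropy is thus at least $\log(\bar agb^{g+1})$, and the information is at most $\log9$. If sample 1 is $\mathtt C$, the same argument applies with $(a_{\mathtt B},k_{\mathtt A})$.

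If sample 1 is $\mathtt A$, then given $(t_1,\mathcal S)$ the tuple

$$\big(\iota_{\mathtt C},\ a_{\mathtt B},\ R_{\mathtt B},\ (s_{\mathtt C,\iota})_{\iota\ne\iota_{\mathtt C}}\big)$$

is uniform on $g\bar aL^{2D}b^g$ values. It can be recovered from $(m,t_1,\mathcal S)$. Indeed, decoding gives $\iota_{\mathtt C}$ and $R'$. Together with $\mathcal S$ and $m_1$, these give $R_{\mathtt B}$, $\gamma_{\mathtt B}$ and $a_{\mathtt B}$, hence $\mathrm{Tab}$, and finally $\mathrm{Pad}$. The information is therefore at most

$$\log(9b/L^{2D})\le\log(18e)<4.$$

Sample 1 is a leader with probability $3/n$. Averaging over $\mathcal E$ gives at most $2/n+12/n$. ∎

**Lemma A.4.** $\mathsf I(Y;Z_1)\le\mathsf I(\widehat W;X_1)+50/n$.

*Proof.* At least one of $\mathtt B,\mathtt C$ is not sample 1. Hence $(\omega,o)$ is uniform given $(X_{1:n},\mathcal E,\xi_{1:n},Z_1)$, and the three blocks

$$(\mathcal E,\iota_1,R_1,s_1,k_1),\qquad(X_{1:n},\omega),\qquad(\xi_{1:n},o)\tag{8}$$

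are independent. Let $F=(J_{\le\tau},(o+J)_{>\tau})$. By (7), $Y$ is a function of $(N,\widehat W,F,m)$. We bound the four terms of the chain rule.

First, given the past, each election count is a nonnegative integer with mean one. Its entropy is at most $2\log2$, the entropy of the geometric law with that mean. Thus $\mathsf H(N)\le2\log2\cdot\mathbb ET<12$. By (3) and symmetry, $\mathsf I(N;Z_1)\le12/n$.

Second, (8) gives $\mathsf I(\widehat W;Z_1\mid N)=\mathsf I(\widehat W;X_1)$.

Third, (8) gives $\mathsf I(F;Z_1\mid N,\widehat W)=\mathsf I(F;\xi_1\mid\tau)$. Given $\tau$, this is a sum over independent coordinates. By Lemma A.1, the first $\tau$ contribute at most $2.2\tau/n$. For $j>\tau$, the variable $o_j+J_j$ lies in $[0,Q+n]$. Its entropy given $\xi_{1,j}$ is at least $\log Q$, because $o_j+\xi_{2,j}$ is uniform on $[0,Q]$. The third term is therefore at most

$$\frac{2.2\,\mathbb E\tau}n+D\log\Big(1+\frac nQ\Big)\le\frac{24}n.$$

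Fourth, $(N,\widehat W,F)$ is a function of $(\mathcal E,\mathcal S,\xi_{1:n})$. Lemma A.3 gives $\mathsf I(m;Z_1\mid N,\widehat W,F)\le14/n$. Adding the four terms proves the claim. ∎

### A.5. Proofs of Theorems 2.2 and 2.1

*Proof of Theorem 2.2.* Put

$$I_*=\log|\mathrm T|+2.2D/n,\qquad\eta=\min\{0.1,\ 1/(nI_*)\}.$$

Neither depends on $\delta$ or on the law of $X_i$. Apply Lemma A.2 to the scheme of Section A.3, with $\delta\le\delta_0$ and $\delta(Q+n)<1/(2\bar\nu)$. Then $W^{(D)}=Y$.

Part (i) follows from (7) and (8). Given the labels, $Y$ is a translate of $\delta J$. Its law is thus a finite mixture of bounded, compactly supported densities. Lemma A.4 completes (ii).

For (iii), fix any $\Theta$ and condition on the labels. By (4), the minimizer solves

$$\Theta^\top\nabla\Big(\frac1n\sum_i\ell_0(\cdot,t_i)\Big)(\Theta w')=\delta\,\Theta^\top\Lambda J.$$

By (2), the left side is a bi-Lipschitz bijection of $\mathbb R^d$ as a function of $w'$. The right side has a density, so $W'_\Theta$ has one too. Since $W'_\Theta$ is a function of $(t_{1:n},J)$, we also have, for every $\Theta$,

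$$\mathsf I(W'_\Theta;Z_1)\le\mathsf H(t_1)+\mathsf I(J;\xi_1)\le I_*.\tag{9}$$

Now let $d<D$ and let $\Theta$ be good. The event $\{\tau>d\}$ depends only on the labels and can be read from $Y$. On its complement, $W'_\Theta$ is a function of $Y$. On the event, $W'_\Theta$ is a function of $c_{\le d+1}$ and $V=J_{\le d}+MJ_{>d}$. Independence of labels and jitters gives

$$\mathsf I(c_{\le d+1},V;Z_1\mid\tau>d)=\mathsf I(c_{\le d+1};Z_1\mid\tau>d)+\mathsf I(V;\xi_1)\le\mathsf I(Y;Z_1\mid\tau>d)+\frac{2.2d}n.$$

We reveal the indicator of the event and apply the chain rule. Since $d\,\mathbb P(\tau>d)\le\mathbb E\tau$,

$$\mathsf I(W'_\Theta;Z_1)\le\mathsf I(Y;Z_1)+\frac{2.2\,d\,\mathbb P(\tau>d)}n\le\mathsf I(Y;Z_1)+\frac{23}n.$$

By (9), the other slices contribute at most $\eta I_*\le1/n$ to the expectation. With Lemma A.4, this proves the upper bound. For $d=D$ it follows directly from (ii).

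For a good slice, or for $d=D$, the minimizer determines the first election count $N_1$. When $N_1=0$, sample 1 is known not to have volunteered, an event of prior probability $1-1/n$. Keeping only this term in the expression of MI as an average divergence gives

$$\mathsf I(W'_\Theta;Z_1)\ge\Big(1-\frac1n\Big)^n\log\frac n{n-1}\ge\frac1{4n}.\qquad∎$$

*Proof of Theorem 2.1.* Since $\mu$ is atomless, some measurable function of $Z_i$ is uniform on $[0,1]$. Use it as the seed, and apply Theorem 2.2 with a one-point set $\mathrm X$ and $\mathcal A=0$. Part (iii) and Jensen's inequality give

$$0.9\sqrt{\frac1{8n}}\le\mathsf{IS}_d\le\sqrt{\frac{75}{2n}},$$

which proves (a). For (b), use the loss $\ell(\Lambda^{-1/2}w,z)$. By (2), its Hessian has the required bounds. Its minimizer is $\Lambda^{1/2}Y$, an invertible linear image of $Y$, so part (ii) applies. ∎

### A.6. Proof of Proposition 2.3

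Since $W$ is bounded and has finite entropy, $\mathsf h(W_1)$ is finite. The coordinate $W_1$ is a sum of i.i.d. terms, so (1) with $d=1$ gives the first claim.

Let $n=2$, and assume that the information is finite. Put $V_j^{(i)}=q_j(W_{<j},Z_i)$ and $\Pi_j=(V_{\le j}^{(1)},V_{\le j}^{(2)})$. Given $\Pi_{j-1}$, step $j$ reveals one function of $Z_1$ and one function of $Z_2$. By induction, the two samples are independent given $\Pi_j$.

The pairs $(W_{<j},Z_1)$ and $(\Pi_{j-1},Z_1)$ determine each other. Hence

$$\mathsf h(W\mid Z_1)=\sum_j\mathsf h(V_j^{(2)}\mid\Pi_{j-1}),$$

and symmetrically for $Z_2$. All terms are finite, since each is bounded above and their sum is finite. The entropy power and arithmetic–geometric mean inequalities give

$$\mathsf h(W_j\mid W_{<j})\ge\mathsf h(W_j\mid\Pi_{j-1})\ge\tfrac12\mathsf h(V_j^{(1)}\mid\Pi_{j-1})+\tfrac12\mathsf h(V_j^{(2)}\mid\Pi_{j-1})+\tfrac12\log2.$$

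Summing over $j$ yields $\mathsf I(W;Z_1)+\mathsf I(W;Z_2)\ge D\log2$. The two terms are equal by symmetry. ∎

## B. Postponed Proof for Section 3

Write $Z'_i=\Theta^\top Z_i\sim\mathcal N(\theta',\mathbf I_d)$, where $\theta'=\Theta^\top\theta$. All approximations below are uniform over $\|\theta'\|\le r$.

**The target algorithm.** Let $1/\Delta$ be a positive integer. Let $\pi_\Delta$ clip each coordinate to $[-1/\Delta,1/\Delta]$ and round it down to $\Delta\mathbb Z$. With $G$ an independent standard Gaussian vector, define

$$X_i=\pi_\Delta(Z'_i),\qquad\widehat W=\pi_\Delta\big(\bar X+\sqrt{\kappa/n}\,G\big).$$

As $\Delta\to0$, we have $X_i\to Z'_i$ and $\widehat W\to\bar Z'+\sqrt{\kappa/n}\,G$ in $L^2$. Therefore $\mathbb E\|\widehat W-\theta'\|^2\to(1+\kappa)d/n$. By data processing and the Gaussian maximum-entropy bound,

$$\mathsf I(\widehat W;X_1)\le\mathsf I\big(X_1/n+\sqrt{\kappa/n}\,G;X_1\big)\le\frac{\operatorname{tr}\operatorname{Cov}(X_1)}{2\kappa n}=\frac{d+o(1)}{2\kappa n}.$$

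This algorithm is a kernel from a finite set of multisets to a finite output set. Approximating its probabilities by rationals gives an algorithm with a finite coin set. By uniform continuity on finite alphabets, the changes in MI and squared error can be made arbitrarily small.

**Ideal seeds.** Apply Theorem 2.2 in dimension $d$, and call the minimizer $W$. The variable $\tau$ is independent of $\widehat W$, and its law does not depend on $\theta'$. For small enough $\Delta$ and a fine enough rational approximation,

$$I_0\triangleq\mathsf I(W;X_1,U_1)\le\frac{50}n+\frac{3d}{4\kappa n},\qquad\mathbb E\|W-\theta'\|^2\le\sum_j\mathbb P(\tau\ge j)\,\theta_j'^2+\frac{(\kappa+\frac32)d}n.\tag{10}$$

Fix this loss as a function of $(w,X,U)$.

**Seeds from the data.** For a positive integer $k$, partition $\mathbb R$ into intervals with endpoints in $(\Delta/k)\mathbb Z$. Take the interval containing the first coordinate of $Z'_i$. Let $U_i$ be the distribution function of $\mathcal N(0,1)$ conditioned on that interval, evaluated at that coordinate.

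On each interval, the likelihood ratio of $\mathcal N(\theta'_1,1)$ to $\mathcal N(0,1)$ varies by a factor of at most $e^{r\Delta/k}$. Hence the density of $U_i$ given $X_i$ lies in $[e^{-r\Delta/k},e^{r\Delta/k}]$.

Set $\zeta=nr\Delta/k$. The laws of $(W,X_1,U_1)$, of $W$, and of $(X_1,U_1)$ have densities in $[e^{-\zeta},e^\zeta]$ relative to their laws under ideal seeds. In particular, $W$ still has a Lebesgue density, and its mean squared error increases by a factor of at most $e^\zeta$.

Let $i_0$ be the information density of $W$ and $(X_1,U_1)$ under ideal seeds. Under the ideal law its negative part has expectation at most $1/e$, so $|i_0|$ has expectation at most $I_0+1$. Under the actual law,

$$\mathsf I(W;Z_1)=\mathsf I(W;X_1,U_1)\le3\zeta+\mathbb E\,i_0\le3\zeta+I_0+(e^\zeta-1)(I_0+1).$$

Choose $k$ so large that the two bounds in (10) increase by at most $d/(4\kappa n)$ and $d/(2n)$, respectively. This proves the information bound.

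Finally, $\mathbb E_\Theta\,\theta_j'^2=\|\theta\|^2/D$ and $\sum_j\mathbb P(\tau\ge j)\le11$. Adding the approximation error $\mathbb E\|(\mathbf I_D-\Theta\Theta^\top)\theta\|^2=(1-d/D)\|\theta\|^2$ proves the error bound in Corollary 3.1. ∎
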